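\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\vec{1}}
\newcommand{\mse}{\operatorname{MSE}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Noise}{\mathcal{N}_\sigma}
\newcommand{\Tree}{\mathcal{T}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\ncvx}{n^*_{\mathrm{cvx}}}

\title{Finite-time bounds for consensus averaging over noisy channels:\\
effective resistance and path length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of averaging $m$ bounded measurements on a known
connected graph whose links add martingale-difference noise with
covariance at most $\sigma^2 I$. We construct a protocol that forms only
convex combinations, has bounded power in every round, and converges
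almost surely to the exact average. For i.i.d.\ noise, its error is
asymptotically normal. For fixed $\sigma$ and any $\delta\le 1/8$, it
reaches mean-squared error $\delta$ at every node within
$O(\lambda_2^{-1/2}\log^6 m+R^*\delta^{-1}\log^2 m)$ rounds, where
$\lambda_2$ is the normalized spectral gap and $R^*$ is the largest
effective resistance. Against the worst noise in the class, every
power-limited protocol needs $\Omega(D+R^*/\delta)$ rounds, where $D$ is
the diameter. For convex protocols, we determine the optimal number of
rounds on every graph up to a factor $O(\log^5 m)$, in terms of a
resistance in which only short paths count. On the two-dimensional
lattice, the optimum is $\sqrt m+1/\delta$ up to powers of $\log m$.
\end{abstract}

\section{Introduction}

In the distributed averaging problem, each node of a graph holds a
number, and all nodes must learn the mean by exchanging messages with
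their neighbors. The problem goes back to DeGroot~\cite{DeGroot} and
Tsitsiklis~\cite{Tsitsiklis}. When the links are noiseless, the standard
updates converge geometrically, at a rate governed by the spectral gap
$\lambda_2$ of the graph~\cite{Boyd}.

With noisy links these updates fail to converge~\cite{Xiao}. Rajagopal
and Wainwright~\cite{RW} analyzed a damped version. Their main theorem
asserts almost sure convergence to the average, and asymptotic normality
under an eigenvalue condition. For node-based noise of variance
$\sigma^2$, they infer from the limiting variance that mean-squared error
(MSE) $\delta$ takes $\Theta(\sigma^2/(\lambda_2\delta))$ rounds. The
common limit of the damped updates is in fact random, as in the work of
Kar and Moura~\cite{KM} and Huang and Manton~\cite{HM}; see
Section~\ref{SecNoise}. The survey~\cite{Survey} describes later methods
that counter this drift. The closest finite-time result that we know is
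due to Noorshams and Wainwright~\cite{NW}, who treat cycles,
two-dimensional lattices and random geometric graphs. On a cycle or
lattice of diameter $D$, with initial error of order one, their
path-averaging algorithm reaches MSE $O(\delta)$, for small $\delta$, in
\begin{equation}
\label{EqnNW}
O\Big(D\,\max\Big\{\frac{\sigma^2}{\delta}\log\frac{\sigma^2}{\delta},\;
\frac{\sigma^2}{\delta^2}\Big\}\Big)
\end{equation}
rounds. This is optimal in the graph size when $\delta$ is fixed, but the
cost of crossing the graph multiplies the cost of accuracy.

A separate line of work uses error-correcting codes. On memoryless
channels, these give times that are polylogarithmic or logarithmic in
$1/\delta$~\cite{Carli,RS}, and information-theoretic lower bounds appear
in~\cite{Ayaso,XR}. Such rates rely on more than a bound on the noise
variance. Our setting is the one usual in stochastic approximation, where
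the noise is only known to be a martingale difference sequence with
bounded covariance. In it we prove the following.
\begin{itemize}
\item On every connected graph with $m$ nodes, there is a protocol of
bounded power, built from convex combinations alone, that converges almost
surely to the exact average. It is asymptotically normal under i.i.d.\
noise, with no eigenvalue condition.
\item For fixed $\sigma$ and up to powers of $\log m$, the number of
rounds it needs is at most the \emph{sum} $\lambda_2^{-1/2}+R^*/\delta$.
Here $R^*$ is the largest effective resistance, which satisfies
$R^*\le\min\{D,2/\lambda_2\}$ and can be far smaller than both.
\item For $\delta\le 1/8$, every power-limited protocol, including
nonlinear and randomized ones, needs $\Omega(D+\sigma^2R^*/\delta)$ rounds
against the worst noise in the class. For convex protocols and fixed
$\sigma$, we give upper and lower bounds that match up to powers of
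$\log m$ on every graph.
\end{itemize}
The protocol communicates only between neighbors, but it is designed with
knowledge of the whole graph.

Effective resistance is known to govern the error in estimation from
relative measurements~\cite{BH} and the steady-state disagreement of noisy
consensus~\cite{JO}. Linear relaying from a single source through Gaussian
links was studied by Elias~\cite{Elias}, and on grids by Jiradilok and
Mossel~\cite{JM}. The difficulty here is to approach the resistance bound
at all nodes at once, in few rounds, and without amplifying any message.
We do so by packing trees into the graph and streaming partial averages
along them. The standard tools that enter are credited where they are
used.

Section~\ref{SecSetup} defines the model. Section~\ref{SecMain} states the
two theorems and works out their consequences for particular noise models
and graphs. The theorems are proved in Sections~\ref{SecUpper}
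and~\ref{SecLower}, and Section~\ref{SecDiscuss} lists what remains open.

\medskip
\noindent{\bf Comment on notation:} The letters $c$ and $C$ denote
positive universal constants whose values may change between occurrences.
Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the
Euclidean norm.

\section{Problem set-up}
\label{SecSetup}

\subsection{Protocols}

Let $G=(V,E)$ be a connected simple graph with $m\ge2$ nodes, graph
distance $\dist$, diameter $D$ and maximum degree $d_{\max}$. Let
$\lambda_2$ be the second smallest eigenvalue of its normalized Laplacian.
Node $v$ holds a measurement $x(v)\in[-1,1]$, and the target is
$\bar x=\frac1m\sum_v x(v)$.

Each edge gives two directed \emph{arcs}. In round $n=1,2,\ldots$, node
$t$ sends a real message $s^n(t,r)$ along each outgoing arc $(t,r)$, and
node $r$ receives
\[
s^n(t,r)+\xi^n(t,r).
\]
The message is a measurable function of $x(t)$, of the values received at
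$t$ in earlier rounds, and of a random seed $\omega$ shared by the nodes.
After round $n$, node $v$ forms an estimate $\theta^n(v)$ from $x(v)$, the
seed, and the values it has received. All these functions may depend on
$G$ and on the noise level $\sigma>0$.

A protocol is \emph{linear} if every message and estimate is a linear
combination of the node's measurement and received values, with
coefficients that may depend on the round and the seed. It is
\emph{convex} if all these combinations are convex. For example, the
damped update of~\cite{RW} is
\begin{equation}
\label{EqnDamped}
\theta^{n+1}(r)=\theta^n(r)-\epsilon_n\Big[L(r,r)\theta^n(r)
+\sum_{t\sim r}L(r,t)\big(\theta^n(t)+\xi^{n+1}(t,r)\big)\Big],
\qquad \theta^0=x,
\end{equation}
with $\epsilon_n=\Theta(1/n)$. It is convex when $L$ is a symmetric
weighted Laplacian with $L\ones=0$ and $\epsilon_nL(r,r)\le1$.

\subsection{Noise models and power}
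\label{SecNoise}

\noindent{\bf Finite-variance noise:} The class $\Noise$ consists of all
sequences of random vectors $\xi^n$, indexed by the arcs, such that
\[
\E[\xi^n\mid\omega,\xi^1,\ldots,\xi^{n-1}]=0
\qquad\text{and}\qquad
\E[\xi^n(\xi^n)^T\mid\omega]\preceq\sigma^2I .
\]
The law may depend on the measurements and the protocol. The zero sequence
belongs to $\Noise$. Since martingale differences are orthogonal, any
deterministic vectors $g^1,\ldots,g^n$ satisfy
\begin{equation}
\label{EqnWhite}
\E\Big(\sum_k\langle g^k,\xi^k\rangle\Big)^2\le\sigma^2\sum_k\|g^k\|^2 .
\end{equation}

\noindent{\bf Additive edge-based noise (AEN):} The variables $\xi^n(t,r)$
are i.i.d., independent of the seed, with mean zero and variance
$\sigma^2$. This noise lies in $\Noise$ and gives equality
in~\eqref{EqnWhite}.

\medskip
\noindent{\bf Additive node-based noise (ANN):} Here
$\xi^n(t,r)=\xi^n(t)$ for all neighbors $r$ of $t$, and the variables
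$\xi^n(t)$ are i.i.d.\ with mean zero and variance $\sigma^2$. This model
is covered by Corollary~\ref{CorBroadcast}.

\medskip
We measure the error at node $v$ by
\[
\mse_n(v):=\sup_{x\in[-1,1]^V}\;\sup_{\xi\in\Noise}\;
\E\big(\theta^n(v)-\bar x\big)^2 .
\]
Without a limit on power, the noise could be removed by scaling up the
messages. We use the \emph{per-round} and \emph{average} power constraints
\begin{align}
\E\,s^k(a)^2&\le2\quad\text{for all $k$},\label{EqnPeak}\\
\frac1n\sum_{k=1}^n\E\,s^k(a)^2&\le2,\label{EqnAverage}
\end{align}
required for every arc $a$, every $x$, and every noise in $\Noise$. Our
protocol meets the stronger constraint~\eqref{EqnPeak}, while the lower
bounds need at most~\eqref{EqnAverage}.

Summing~\eqref{EqnDamped} over $r$ shows that $\ones^T\theta^n$ changes by
$-\epsilon_n\sum_{(t,r)}L(r,t)\xi^{n+1}(t,r)$ in each round. Under AEN or
ANN noise, it is therefore an $L^2$-bounded martingale whose limit has
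positive variance. Thus the recursion~\eqref{EqnDamped} does not converge
almost surely to $\bar x\ones$, contrary to Theorem~1(a) in the cited
version of~\cite{RW}. Exact convergence requires a different protocol.

\subsection{Resistance along short paths}

For $f:V\to\mathbb{R}$, let $\Dir(f)=\sum_{\{t,r\}\in E}(f(t)-f(r))^2$.
The effective resistance is
\begin{equation}
\label{EqnDirichlet}
R(u,v)=\max_{f\text{ nonconstant}}\frac{(f(u)-f(v))^2}{\Dir(f)} .
\end{equation}
Given edge lengths $w:E\to[0,\infty)$ and an integer $h\ge1$, let
$d^h_w(u,v)$ be the least $w$-length of a path from $u$ to $v$ with at
most $h$ edges, and $+\infty$ if there is no such path. The \emph{$h$-hop
resistance} is
\begin{equation}
\label{EqnHop}
R_h(u,v):=\sup_{w\ne0}\frac{d_w^h(u,v)^2}{\|w\|^2}.
\end{equation}
This is the extremal length of the family of such paths. It is
nonincreasing in $h$, and by a theorem of Duffin~\cite{Duffin} it equals
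$R(u,v)$ for $h\ge m-1$. For $u\ne v$ and $h\ge\dist(u,v)$, we have
\begin{equation}
\label{EqnCrude}
1/m\le R_h(u,v)\le\dist(u,v).
\end{equation}
For the first inequality, let $w$ be the indicator of the edges at $v$.
For the second, apply the Cauchy--Schwarz inequality along a shortest
path. We write $R^*$ and $R_h^*$ for the maxima over all pairs, and
$\bar R=m^{-2}\sum_{u,v}R(u,v)$.

\section{Main results and consequences}
\label{SecMain}

\subsection{Statement of main results}

\begin{theorem}
\label{ThmUpper}
Fix a connected graph $G$, a noise level $\sigma$, a node $o$ and an
integer $h\ge D$. There is a deterministic convex protocol, depending on
these data and satisfying the per-round constraint~\eqref{EqnPeak}, with
the following properties.
\begin{itemize}
\item[(a)] For every $x\in[-1,1]^V$ and every noise in $\Noise$, we have
$\theta^n\to\bar x\ones$ almost surely.
\item[(b)] For every $n\ge C(1+\sigma^2)\,h\log^5m$ and every node $v$,
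\begin{equation}
\label{EqnMain}
n\,\mse_n(v)\le C\sigma^2(\log m)^2
\Big(R_h(o,v)+\frac1m\sum_uR_h(o,u)\Big).
\end{equation}
\item[(c)] Under AEN noise,
$\sqrt n\,(\theta^n-\bar x\ones)\stackrel{d}{\to}N(0,\Sigma)$. The matrix
$\Sigma$ is given by~\eqref{EqnSigma}, and $\Sigma(v,v)$ is at most the
right-hand side of~\eqref{EqnMain}.
\end{itemize}
\end{theorem}

The parameter $h$ trades delay against accuracy. A larger value lets the
protocol average the noise over more paths, and it postpones the time from
which~\eqref{EqnMain} holds. The second theorem limits what any protocol
can do.

\begin{theorem}
\label{ThmLower}
Fix $n\ge1$ and distinct nodes $u,v$, and let
$\delta=\max\{\mse_n(u),\mse_n(v)\}$.
\begin{itemize}
\item[(a)] Every protocol that satisfies the average
constraint~\eqref{EqnAverage} has
\begin{equation}
\label{EqnLower}
\delta\ge\frac14\cdot\frac{\sigma^2R(u,v)}{\sigma^2R(u,v)+64n}.
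\end{equation}
Moreover, $\delta\ge1/4$ if $\dist(u,v)>2n$.
\item[(b)] Every convex protocol has
$\displaystyle\delta\ge\min\Big\{\frac14,\frac{\sigma^2R_{2n}(u,v)}{32n}\Big\}$.
\end{itemize}
\end{theorem}

For a linear protocol, AEN noise attains the supremum over $\Noise$ in
both the error and the power. For such protocols Theorem~\ref{ThmLower}
therefore holds under i.i.d.\ Gaussian noise alone. For nonlinear
protocols, the proof of~\eqref{EqnLower} uses noise that is dependent over
time, so it does not conflict with the coding results for memoryless
channels.

\subsection{Some consequences}

Let $n^*(\delta)$ be the least $n$ for which some protocol
satisfying~\eqref{EqnAverage} has $\max_v\mse_n(v)\le\delta$. Let
$\ncvx(\delta)$ be the corresponding quantity for convex protocols
satisfying~\eqref{EqnPeak}, so that $n^*(\delta)\le\ncvx(\delta)$.

\begin{corollary}[Convex protocols on every graph]
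\label{CorConvex}
For $0<\delta\le1/8$, define
$\Psi(\delta)=\min_{h\ge D}\{h+\sigma^2R_h^*/\delta\}$. Then
\[
\frac{\Psi(\delta)}{34}\le\ncvx(\delta)\le
C(1+\sigma^2)\,\Psi(\delta)\log^5m .
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{ThmUpper}(b) with the minimizing $h$. If
$n$ rounds suffice, then Theorem~\ref{ThmLower}(b) gives
$\sigma^2R^*_{2n}/\delta\le32n$. In particular $2n\ge D$, and the choice
$h=2n$ shows that $\Psi(\delta)\le34n$.
\end{proof}

In~\cite{RW}, a node sends the same value to all its neighbors. This
restriction costs at most a factor of order $d_{\max}$.

\begin{corollary}[Broadcast messages]
\label{CorBroadcast}
Suppose that in each round every node must send one common value to all
its neighbors, and that the noise is AEN or ANN. Then
Theorem~\ref{ThmUpper} holds for that noise, with the threshold on $n$ and
the bound~\eqref{EqnMain} multiplied by $2d_{\max}$, and with $\Sigma$
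multiplied by $d_{\max}$.
\end{corollary}

\begin{proof}
Replace each round by $d_{\max}$ rounds. In the $i$th of these, each node
sends the message meant for its $i$th neighbor, if there is one, and its
other neighbors ignore it. In either model, the noise variables that are
used are i.i.d.\ with variance $\sigma^2$. Thus $n$ rounds simulate
$\lfloor n/d_{\max}\rfloor$ rounds under AEN noise.
\end{proof}

\subsection{Scaling behavior for specific graph classes}

To apply Theorem~\ref{ThmUpper}, we need to know how long the paths must
be. The following lemma, proved in Appendix~\ref{AppShort}, answers this
in terms of the spectral gap.

\begin{lemma}
\label{LemShort}
If $h\ge16\lceil2\log_2m\rceil/\sqrt{\lambda_2}$, then
$R_h(u,v)\le64R(u,v)$ for all $u,v$. In particular, $h\ge D$.
\end{lemma}

\begin{corollary}[Comparison with all protocols]
\label{CorSpectral}
Let $n_0=C(1+\sigma^2)\lambda_2^{-1/2}\log^6m$.
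\begin{itemize}
\item[(a)] For $0<\delta\le1/8$,
\[
c\Big(D+\frac{\sigma^2R^*}{\delta}\Big)\le n^*(\delta)\le\ncvx(\delta)\le
n_0+\frac{C\sigma^2R^*\log^2m}{\delta}.
\]
\item[(b)] For every $n\ge n_0$, the infimum of $\frac1m\sum_v\mse_n(v)$
over protocols satisfying~\eqref{EqnAverage} lies between
$c\,\sigma^2\bar R/n$ and $C\sigma^2\bar R(\log m)^2/n$.
\end{itemize}
\end{corollary}

\begin{proof}
For the upper bounds, apply Theorem~\ref{ThmUpper} with the least $h$
allowed by Lemma~\ref{LemShort}, and with a node $o$ such that
$\frac1m\sum_uR(o,u)\le\bar R$. If $n$ rounds give error $\delta\le1/8$ at
every node, then Theorem~\ref{ThmLower}(a) yields $n\ge D/2$ and
$64n\ge\sigma^2R^*/(8\delta)$. For the lower bound in (b), note that
$\sigma^2R(u,v)\le\sigma^2D\le n$. Hence~\eqref{EqnLower} gives
$\mse_n(u)+\mse_n(v)\ge\sigma^2R(u,v)/(260n)$, which we average over all
pairs.
\end{proof}

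For fixed $\sigma$, the bounds in (a) agree up to powers of $\log m$ on
every graph once $\delta\le R^*\sqrt{\lambda_2}$. They agree for all
$\delta\le1/8$ when $\lambda_2^{-1/2}$ exceeds $D$ by at most a power of
$\log m$. This is the case in the examples below, where $\sigma$ is fixed
and $\delta\le1/8$. We use the standard orders of
$\lambda_2$~\cite{Chung} and $R^*$~\cite{Chandra}.

\subsubsection{Cycle graph}
Here $D$, $\lambda_2^{-1/2}$ and $R^*$ all have order $m$. A single tree
suffices, and the remark after Lemma~\ref{LemStream} gives
$\ncvx(\delta)=O(m\log^2m+m/\delta)$. Thus $n^*(\delta)=\Theta(m/\delta)$
for $\delta\le1/\log^2m$. The count in~\cite{RW} is $m^2/\delta$, and the
bound~\eqref{EqnNW} is $m/\delta^2$.

\subsubsection{Lattice model}
On the square lattice, $D$ and $\lambda_2^{-1/2}$ have order $\sqrt m$,
while $R^*$ has order $\log m$. Hence
\[
n^*(\delta)=\Omega\Big(\sqrt m+\frac{\log m}{\delta}\Big),\qquad
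\ncvx(\delta)=O\Big(\sqrt m\log^6m+\frac{\log^3m}{\delta}\Big).
\]
Consider $\delta=1/m$, the order of the sampling variance of a mean of $m$
independent measurements. Then $O(m\log^3m)$ rounds suffice and
$\Omega(m\log m)$ are needed, compared with $m^2$ in~\cite{RW} and
$m^{5/2}$ in~\eqref{EqnNW}. For constant $\delta$, here and on the cycle,
the bound~\eqref{EqnNW} is smaller than ours by logarithmic factors; it is
proved without a power constraint. On a cubic lattice of fixed dimension
$d\ge3$, we have $R^*=\Theta(1)$, and $n^*(\delta)$ is $m^{1/d}+1/\delta$
up to powers of $\log m$.

\subsubsection{Expander graphs}
For bounded-degree expanders, $\lambda_2$ and $R^*$ have order one, so
$n^*(\delta)$ is $1/\delta$ up to powers of $\log m$. Here we do not
improve on the count in~\cite{RW}. What we add is exact convergence and a
guarantee at finite $n$.

\section{Proof of Theorem~\ref{ThmUpper}}
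\label{SecUpper}

A \emph{relay tree} $\Tree$ is a finite rooted tree together with a map
into $G$ that sends the root to $o$ and adjacent nodes to adjacent nodes.
The map need not be injective. A tree node mapped to $v$ is a \emph{copy}
of $v$, and the tree \emph{reaches} $v$ if it contains such a copy. We
call the edges of $\Tree$ \emph{links}. Each link $b$ has a length
$\ell(b)>0$, and every path starting at the root must have total length at
most one. The \emph{load} of $\Tree$ on an edge $e\in E$ is
\[
c_\Tree(e)=\sum_{b\text{ mapped to }e}\frac1{\ell(b)} .
\]

The protocol will give link $b$ a share of the rounds proportional to
$1/\ell(b)$. Its length then measures both the wait for a turn and the
noise that the link contributes. The proof has two parts, which pack
relay trees into the graph and convert the packing into a protocol.

\begin{lemma}
\label{LemPack}
Let $D\le h\le m$. There are a number $H\le Ch\log^3m$ and a finite family
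of relay trees with total load at most $H$ on every edge, such that each
$v\ne o$ is reached by $k_v\ge1$ of the trees, where
\[
H/k_v\le CR_h(o,v)\log^2m .
\]
\end{lemma}

\begin{lemma}
\label{LemStream}
Suppose that a finite family of relay trees has total load at most $H$ on
every edge, and that each $v\ne o$ is reached by $k_v\ge1$ of them. Put
$1/k_o:=0$. Then there is a deterministic convex protocol
satisfying~\eqref{EqnPeak} such that
\begin{equation}
\label{EqnStream}
n\,\mse_n(v)\le4\sigma^2H\Big(\frac1{k_v}+\frac1m\sum_u\frac1{k_u}\Big)
\qquad\text{for all }n\ge C(1+\sigma^2)H\log^2(2H).
\end{equation}
It converges almost surely to $\bar x\ones$ for every noise in $\Noise$.
Under AEN noise, $\sqrt n(\theta^n-\bar x\ones)$ has a centered normal
limit whose variances obey the bound in~\eqref{EqnStream}.
\end{lemma}

Since $R_h$ does not change for $h\ge m-1$, we may assume $h\le m$ in
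Theorem~\ref{ThmUpper}. Then $\log(2H)\le C\log m$, and the theorem
follows from the two lemmas.

We remark that Lemma~\ref{LemStream} also applies to a single
breadth-first tree with all lengths equal to $1/D$. On any graph, this
gives $\mse_n(v)\le8\sigma^2D/n$ for $n\ge C(1+\sigma^2)D\log^2(2D)$.

\subsection{Proof of Lemma~\ref{LemPack}}

We add trees one at a time, charging each edge a price that is exponential
in its current load. This is the standard method for fractional
packing~\cite{PST}, used for distributions over trees by
R\"acke~\cite{Racke}. Each tree is built from a sequence of nets, and its
cost is bounded through disjoint balls, as in the analysis of greedy
Steiner trees~\cite{IW}. The main point is the estimate~\eqref{EqnNet},
which charges each ball to a resistance.

Write $R_v=R_h(o,v)$, so that $1/m\le R_v\le h$ for $v\ne o$
by~\eqref{EqnCrude}. Order the nodes by nondecreasing $R_v$, starting with
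$o$. Set
\[
J=\lceil\log_2(4m\sqrt{2m})\rceil,\qquad W=4J^2h,\qquad
M=\lceil16h\log m\rceil .
\]

\paragraph{Nets.}
Let $\pi$ be any probability vector on $E$, and put
$w_e=(\pi_e+1/|E|)^{1/2}$. Then $\|w\|^2=2$ and $w_e\ge1/m$. For
$j=0,\ldots,J$, let $\rho_j=2^{-j}\sqrt{2m}$, and let $d_j$ be the
shortest-path metric for the edge lengths
\[
\gamma_j(e)=\frac{w_e}{\rho_j}+\frac1h .
\]
Form a set $Z_j$ by scanning the nodes in order, and keeping a node if its
$d_j$-distance from every node kept earlier exceeds $4$. Thus $o\in Z_j$.
If $U$ is an initial segment of the order, then every node of $U$ is
within $d_j$-distance $4$ of $Z_j\cap U$.

Every node is joined to $o$ by a simple path with at most $h$ edges, and
any simple path has $w$-length at most $\sqrt m\,\|w\|=\rho_0$. Hence
$d_0(o,v)\le2$ for all $v$, and $Z_0=\{o\}$. At the other end,
$\rho_J\le1/(4m)$ gives $\gamma_J(e)>4$ for all $e$, so $Z_J=V$.

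We claim that for every $j$,
\begin{equation}
\label{EqnNet}
\sum_{z\in Z_j\setminus\{o\}}\frac1{R_z}\le\frac4{\rho_j^2}.
\end{equation}
For $z\in Z_j\setminus\{o\}$, let $B_z=\{u:d_j(z,u)\le2\}$, and let $E_z$
be the set of edges with an endpoint in $B_z$. These balls are disjoint
and do not contain $o$. Take any path from $z$ to $o$ with at most $h$
edges. Its initial part, up to the first node outside $B_z$, lies in $E_z$
and has $\gamma_j$-length greater than $2$. The terms $1/h$ contribute at
most $1$ to this length, so the $w$-length of that part is at least
$\rho_j$. Applying the definition~\eqref{EqnHop} to $w$ restricted to
$E_z$, and zero elsewhere, gives
\[
\rho_j^2/R_z\le\sum_{e\in E_z}w_e^2 .
\]
Each edge belongs to at most two sets $E_z$, and $\|w\|^2=2$. Summing over
$z$ proves~\eqref{EqnNet}.

\paragraph{One tree.}
Let $U$ be a nonempty initial segment. For $j=0,\ldots,J-1$, take a
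shortest-path forest for $\gamma_j$ whose set of roots is $Z_j\cap U$. Let
$F_j$ consist of these roots and the forest paths leading to the nodes of
$Z_{j+1}\cap U$. Each such path has $\gamma_j$-length at most $4$, and
hence $w$-length at most $4\rho_j$. The path leading to $o$ is empty.

Start with a single marked copy of $o$. For $j=0,\ldots,J-1$ in turn,
attach a fresh copy of $F_j$ by identifying its roots with the marked
copies of the nodes of $Z_j\cap U$. Then move the marks to the copies of
the nodes of $Z_{j+1}\cap U$ in this forest. Give the copy of $e\in F_j$
the length $\gamma_j(e)/(4J)$.

A path from the root has length at most $1/J$ inside each forest, so the
result is a relay tree $\Tree$. It reaches every node of $U$, because
$Z_J=V$. The copy of $e\in F_j$ contributes at most
$4J\min\{h,\rho_j/w_e\}$ to the load. It follows that $c_\Tree(e)\le W$
for all $e$. Since $\pi_e\le w_e^2$, it also follows that
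\[
\sum_e\pi_ec_\Tree(e)\le4J\sum_{j<J}\rho_j\sum_{e\in F_j}w_e
\le16J\sum_{j<J}\rho_j^2\,\big|(Z_{j+1}\cap U)\setminus\{o\}\big| .
\]
Now draw $\tau$ uniformly from $(0,1)$ and take $U=\{v:mR_v\tau\le1\}$. A
node $v\ne o$ belongs to $U$ with probability $1/(mR_v)$. The nets do not
depend on $\tau$, so~\eqref{EqnNet} and $\rho_j=2\rho_{j+1}$ give
\begin{equation}
\label{EqnCost}
\E\sum_e\pi_ec_\Tree(e)\le\frac{256J^2}{m}.
\end{equation}

\paragraph{Many trees.}
Repeat this construction $mM$ times, with independent draws of $\tau$.
Before each step, let $y_e$ be the total load so far, and set
\[
\Phi=\sum_e\exp(y_e/W),\qquad\pi_e=\exp(y_e/W)/\Phi .
\]
We have $e^z\le1+2z$ for $z\in[0,1]$. By~\eqref{EqnCost}, each step
therefore multiplies $\Phi$ by at most $\exp(512J^2/(mW))$ in conditional
expectation. At the end, $\E\Phi\le|E|\exp(512J^2M/W)$. Since
$|E|<m^2/2$, Markov's inequality shows that with probability greater than
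$1/2$,
\[
\max_ey_e\le512J^2M+2W\log m\le513J^2M=:H .
\]
For $v\ne o$, the number of steps with $v\in U$ is binomial with mean
$M/R_v\ge16\log m$. By the Chernoff bound, it is below half its mean with
probability at most $\exp(-M/(8R_v))\le m^{-2}$. These probabilities sum
to at most $1/4$. Hence some outcome has total load at most $H$, and has
$k_v\ge M/(2R_v)$ for all $v\ne o$. For this outcome
$H/k_v\le1026J^2R_v$, which proves the lemma. \qed

\subsection{Proof of Lemma~\ref{LemStream}}

Join the trees at their roots. Each node of $G$ carries out the work of
all its copies. For $v\ne o$, designate one copy in each of the $k_v$
trees that reach $v$, and give it mass $1/(mk_v)$. The common root is the
designated copy of $o$ and has mass $1/m$. All other tree nodes have mass
zero, and we delete every subtree of total mass zero. A \emph{root path}
is a path that starts at the common root.

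\paragraph{Sharing the edges.}
Every link has $H\ell(b)\ge1$, and in particular $H\ge1$. Let its
\emph{period} $p_b$ be the least power of two that is at least $H\ell(b)$.
Then $p_b\le2H\ell(b)$, so for every edge $e$ and every root path,
\begin{equation}
\label{EqnPeriods}
\sum_{b\text{ mapped to }e}\frac1{p_b}\le1,\qquad
\sum_{b\text{ on the path}}p_b\le2H .
\end{equation}
We give the links mapped to $e$ pairwise disjoint residue classes of
rounds, the class of $b$ having modulus $p_b$. This is the usual
construction behind Kraft's inequality. Process the links by nondecreasing
period. When $b$ is reached, the rounds already taken form a union of
classes modulo $p_b$ with density less than one, so some class is free. In
the rounds of its class, link $b$ has the use of both directions of $e$.

\paragraph{Block lengths.}
If values were simply forwarded, their noise would accumulate and
violate~\eqref{EqnPeak}. Averaging long blocks at every link would cause
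too much delay. We therefore use long blocks at only a few links, an idea
taken from the relaying scheme of Ling and Scarlett~\cite{LS}.

Let $P$ be the least power of two that is at least $2H$. For a link $b$,
let $t_b$ be the sum of the periods of the links strictly above it, and
let $I_b=\{t_b+1,\ldots,t_b+p_b\}$. Along a root path, these intervals are
consecutive and lie in $\{1,\ldots,P\}$. Let $\beta_b$ be the largest
power of two that divides an element of $I_b$. Then
$p_b\le\beta_b\le P$. Any consecutive links $b_1,\ldots,b_k$ of a root
path satisfy
\begin{equation}
\label{EqnBlocks}
\max_i\beta_{b_i}\ge\frac12\sum_ip_{b_i},\qquad
\sum_i\beta_{b_i}\le P(1+\log_2P).
\end{equation}
The first inequality holds because any $q$ consecutive integers include a
multiple of the largest power of two not exceeding $q$. The second holds
because at most $P/2^j$ links of the path have $\beta_b=2^j$. Finally, let
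$\kappa$ be the least power of two that is at least
$\max\{1,4\sigma^2(1+\log P)\}$, and set $L_b=\kappa\beta_b$.

\paragraph{Streams.}
A \emph{stream} is a sequence $f=(f_0,f_1,\ldots)$ of real numbers. A node
holds it with \emph{lag} $\Lambda$ if it knows $f_i$ by the end of round
$i+\Lambda$, for every $i$. For a power of two $L$, let $A_L$ replace the
entries in each block $\{jL,\ldots,(j+1)L-1\}$ by their mean. Note that
$A_LA_{L'}=A_{\max\{L,L'\}}$.

To \emph{send} a stream $f$ of lag $\Lambda$ over a link $b$, proceed as
follows for each multiple $i$ of $L_b$. The sender transmits the mean of
$f_i,\ldots,f_{i+L_b-1}$ in each of the $L_b/p_b$ rounds that belong to
$b$ in the window
\[
i+\Lambda+L_b,\;\ldots,\;i+\Lambda+2L_b-1 .
\]
It knows this mean before the window opens, and the windows are disjoint.
The receiver averages the values received in the window, and uses the
result for all entries of the block. It thus holds the stream
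\begin{equation}
\label{EqnLink}
A_{L_b}(f+\zeta_b)
\end{equation}
with lag $\Lambda+2L_b$. Here $\zeta_b$ lists the noise variables of the
successive transmissions, each repeated $p_b$ times. We write
$\zeta_b^\uparrow$ and $\zeta_b^\downarrow$ for the directions toward and
away from the root. Distinct links, and the two directions of one link,
involve disjoint sets of noise variables.

Let $\Lambda^*=4\kappa P(1+\log_2P)$. The protocol runs the following
steps concurrently.

\medskip
\noindent\framebox[\textwidth]{\parbox{.95\textwidth}{
\begin{enumerate}
\item Each tree node forms a weighted average of the constant stream equal
to its measurement and the streams received from its children. The weights
are proportional to its own mass and to the total masses of the children's
subtrees. Every node other than the root sends this stream to its parent.
\item The \emph{downward stream} of the root is the stream it formed in
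step 1. Each tree node sends its downward stream to its children, and what
a child receives is that child's downward stream.
\item After round $n$, let $T$ be the largest multiple of $\kappa P$ that
is at most $n-\Lambda^*$. If $T>0$, then $\theta^n(v)$ is the mean of the
first $T$ entries of the downward streams at all designated copies of $v$.
Otherwise $\theta^n(v)=x(v)$.
\end{enumerate}}}
\medskip

By~\eqref{EqnBlocks}, the upward and downward passes each add at most
$\Lambda^*/2$ to the lag, so step 3 uses only available data. Every
operation is a convex combination.

\paragraph{Power.}
For fixed noise, the map~\eqref{EqnLink} is affine in $f$, so it commutes
with weighted averages. Every stream in the protocol is therefore a convex
combination of streams obtained by passing one constant $x(u)$ along one
route. A route consists of an upward part followed by a downward part.
Each part, if nonempty, is a run of consecutive links of a root path.

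Let $b_1,\ldots,b_k$ be one such part, in the order of travel. The noise
of $b_i$ appears at the end of the route as $A_L\zeta_{b_i}$, where
by~\eqref{EqnBlocks},
\[
L\ge\max_{j\ge i}L_{b_j}\ge\frac\kappa2\,(p_{b_i}+\cdots+p_{b_k}).
\]
An entry of $A_L\zeta_{b_i}$ is a mean of $L/p_{b_i}$ distinct noise
variables, so its squared coefficients sum to $p_{b_i}/L$. The whole part
therefore contributes at most
\[
\frac2\kappa\sum_{i=1}^k\frac{p_{b_i}}{p_{b_i}+\cdots+p_{b_k}}
\le\frac2\kappa\sum_{q=1}^P\frac1q\le\frac{2(1+\log P)}{\kappa}.
\]
There are at most two parts. By~\eqref{EqnWhite} and the choice of
$\kappa$, every entry at the end of the route has variance at most one.
Its mean is $x(u)$, so its second moment is at most two. Every message is
a convex combination of such entries, and Jensen's inequality
gives~\eqref{EqnPeak}.

\paragraph{Mean-squared error.}
Set $\nu_b(v)=1/k_v$ if $b$ lies on the root path to a designated copy of
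$v$, and $\nu_b(v)=0$ otherwise. A link lies on at most one such path for
each $v$, and the mass below it is $\mu_b=\frac1m\sum_u\nu_b(u)$. Let
$\bar\zeta_b$ denote the mean of the first $T$ entries of $\zeta_b$. Since
every $L_b$ divides $T$, block averaging preserves the mean of the first
$T$ entries of a stream. Following these means up and down the tree gives
\begin{equation}
\label{EqnError}
\theta^n(v)-\bar x=\sum_b\mu_b\,\bar\zeta_b^\uparrow
+\sum_b\nu_b(v)\,\bar\zeta_b^\downarrow .
\end{equation}
Each $\bar\zeta_b$ is a mean of $T/p_b$ distinct noise variables. Hence
\eqref{EqnWhite} gives $\mse_n(v)\le\Sigma(v,v)/T$, where
\begin{equation}
\label{EqnSigma}
\Sigma(u,v):=\sigma^2\sum_bp_b\big(\mu_b^2+\nu_b(u)\nu_b(v)\big).
\end{equation}
By~\eqref{EqnPeriods}, we have $\sum_bp_b\nu_b(v)^2\le2H/k_v$. By Jensen's
inequality, $\mu_b^2\le\frac1m\sum_u\nu_b(u)^2$. Therefore
\[
\Sigma(v,v)\le2\sigma^2H\Big(\frac1{k_v}+\frac1m\sum_u\frac1{k_u}\Big).
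\]
We have $T\ge n/2$ as soon as $n\ge2(\Lambda^*+\kappa P)$, and this
threshold is at most $C(1+\sigma^2)H\log^2(2H)$. This
proves~\eqref{EqnStream}.

\paragraph{Convergence and asymptotic normality.}
Write $T=k\kappa P$, and split the stream indices into consecutive groups
of size $\kappa P$. By~\eqref{EqnError}, the error vector is $S_k/k$,
where $S_k=Y_1+\cdots+Y_k$. The vectors $Y_i$ are obtained by applying one
fixed linear map to disjoint sets of noise variables.
By~\eqref{EqnWhite}, we have $\E\|S_k-S_j\|^2\le K(k-j)$ for $0\le j\le k$,
with $K$ independent of $j$ and $k$. Bounding a maximum by a sum, we find
\[
\frac1{i^4}\,\E\Big[\|S_{i^2}\|^2
+\max_{i^2\le k\le(i+1)^2}\|S_k-S_{i^2}\|^2\Big]=O(i^{-2}).
\]
This is summable in $i$, so $S_k/k\to0$ almost surely.

Under AEN noise, the $Y_i$ are i.i.d.\ with mean zero and covariance
$\Sigma/(\kappa P)$. Since $T/n\to1$, the multivariate central limit
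theorem gives the limit $N(0,\Sigma)$. \qed

\section{Proof of Theorem~\ref{ThmLower}}
\label{SecLower}

\subsection{Proof of Theorem~\ref{ThmLower}(a)}

Given a set $Z\subset V$ with $|Z|\ge m/2$, we compare two inputs. The
first is $x=\ones$. The second, $x'$, equals $-1$ on $Z$ and $1$
elsewhere. Their averages differ by at least one.

Suppose first that $\dist(u,v)>2n$. The balls of radius $n$ around $u$ and
$v$ are disjoint, so one of them has at most $m/2$ nodes. Let $Z$ be its
complement. With zero noise, the center of that ball gives the same
estimate for $x$ and $x'$, and so $\delta\ge1/4$.

We turn to~\eqref{EqnLower}, where we may assume $\delta<1/4$.
By~\eqref{EqnDirichlet} and truncation, there is a function
$\psi:V\to[0,1]$ with $\psi(v)=0$, $\psi(u)=1$ and $\Dir(\psi)=1/R(u,v)$.
After exchanging $u$ with $v$ and $\psi$ with $1-\psi$ if necessary, the
set $Z=\{\psi\ge1/2\}$ has at least $m/2$ nodes. Put
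$\phi=\min\{1,2\psi\}$, so that $\Dir(\phi)\le4/R(u,v)$. For an arc
$a=(t,r)$, write $\alpha_a=|\phi(t)-\phi(r)|$.

\paragraph{A perturbation that misleads node $v$.}
Let $s^k$ and $\tilde s^k$ be the messages in the noiseless runs on $x$
and $x'$, and let $\tilde\theta$ be the estimate of $v$ after round $n$ of
the noiseless run on $x'$. These are functions of the seed. Draw $\tau$
uniformly from $(0,1)$, independently of the seed, and set
$S=\{\phi<\tau\}$. This set contains $v$ and is disjoint from $Z$. An arc
$a$ crosses its boundary with probability $\alpha_a$. Define
\[
\Delta^k(a)=\begin{cases}
\tilde s^k(a)-s^k(a)&\text{if $a$ enters $S$},\\
s^k(a)-\tilde s^k(a)&\text{if $a$ leaves $S$},\\
0&\text{otherwise.}
\end{cases}
\]
Suppose that the input is $x$ and that $\xi^k=\Delta^k$ for all $k\le n$.
By induction on the round, the nodes in $S$ see exactly what they see in
the noiseless run on $x'$. The other nodes see exactly what they see in
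the noiseless run on $x$. In particular, $\theta^n(v)=\tilde\theta$.

\paragraph{A noise law that can produce it.}
We use a martingale that follows a prescribed path until it makes one
compensating jump, as in the extremal examples for the inequality of
Dubins and Savage~\cite{DS}. Set
\[
q_k=\sigma^{-2}\sum_a\alpha_a\Delta^k(a)^2,\qquad
Q_k=1+q_1+\cdots+q_k,\qquad Q_0=1 .
\]
Crossing arcs have $\alpha_a>0$, so $q_k=0$ implies $\Delta^k=0$. Given
$(\omega,\tau)$, the noise starts in an active state. If it is active
before round $k\le n$, then with probability $Q_{k-1}/Q_k$ it takes the
value $\xi^k=\Delta^k$ and stays active. With the remaining probability
$q_k/Q_k$, it takes the value $\xi^k=-(Q_{k-1}/q_k)\Delta^k$ and becomes
inactive. It is zero once inactive, and it is zero after round $n$.

The conditional mean of $\xi^k$ given $\omega$, $\tau$ and the past is
zero. Given $(\omega,\tau)$, the noise is active after round $k$ with
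probability $1/Q_k$. For $q_k>0$ and any vector $g$, it follows that
\[
\E\big[\langle g,\xi^k\rangle^2\mid\omega,\tau\big]
=\frac1{Q_k}\Big(1+\frac{Q_{k-1}}{q_k}\Big)\langle g,\Delta^k\rangle^2
=\frac{\langle g,\Delta^k\rangle^2}{q_k}
\le\sigma^2\sum_{a\text{ crossing}}\frac{g_a^2}{\alpha_a},
\]
where the last step is the Cauchy--Schwarz inequality. The final bound
also holds when $q_k=0$. Its average over $\tau$ is at most
$\sigma^2\|g\|^2$, so this noise belongs to $\Noise$.

\paragraph{The resulting error.}
Applying~\eqref{EqnAverage} to the two noiseless runs gives
$\sum_{k\le n}\E(s^k(a)-\tilde s^k(a))^2\le8n$. There are two arcs per
edge, so
\[
\E Q_n\le1+\frac{8n}{\sigma^2}\sum_a\alpha_a^2
=1+\frac{16n\,\Dir(\phi)}{\sigma^2}
\le1+\frac{64n}{\sigma^2R(u,v)} .
\]
Since zero noise belongs to $\Noise$, we have
$\E|\tilde\theta-\bar x'|\le\sqrt\delta<1/2$, and therefore
$\E|\tilde\theta-\bar x|\ge1/2$. Now run the protocol on $x$ with the
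noise just constructed, and keep only the event that the noise is still
active after round $n$. By the Cauchy--Schwarz inequality,
\[
\delta\ge\E\,\frac{(\tilde\theta-\bar x)^2}{Q_n}
\ge\frac{(\E|\tilde\theta-\bar x|)^2}{\E Q_n}\ge\frac1{4\,\E Q_n}.
\]
This proves~\eqref{EqnLower}. \qed

\subsection{Proof of Theorem~\ref{ThmLower}(b)}

Assume that $\delta<1/4$. A convex protocol defines a random walk backward
in time. Draw the seed, start at the estimate $\theta^n(v)$, and choose
one term of its convex combination with probability equal to its weight.
If that term is the node's measurement, stop. If it is a received value,
move to the sender and repeat with the message that was sent. The round
decreases at each move, so the walk traverses at most $n$ edges.

Let $\chi_v$ be the law of the final node, and let $g^k(a)$ be the
probability that the walk uses the transmission on arc $a$ in round $k$.
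Then $\chi_v(z)$ and $g^k(a)$ are the coefficients of $x(z)$ and
$\xi^k(a)$ in $\theta^n(v)$, averaged over the seed. Taking AEN noise with
$x=0$, and then zero noise with the worst $x$, Jensen's inequality gives
\[
\sigma^2\sum_{k,a}g^k(a)^2\le\delta,\qquad
\sum_z\Big|\chi_v(z)-\frac1m\Big|\le\sqrt\delta .
\]
Fix edge lengths $w$, and give each arc the length of its edge. The
expected length of the walk is
\[
\sum_{k,a}g^k(a)w_a\le\sqrt{2n\delta}\,\|w\|/\sigma .
\]

The same statements hold for the walk from $u$. The total variation
distance between $\chi_u$ and $\chi_v$ is at most $\sqrt\delta<1/2$, so
the two walks can be coupled to end at the same node with probability at
least $1/2$. On that event, their union contains a path from $u$ to $v$
with at most $2n$ edges. Hence
\[
\tfrac12\,d_w^{2n}(u,v)\le2\sqrt{2n\delta}\,\|w\|/\sigma .
\]
Since $w$ was arbitrary, $R_{2n}(u,v)\le32n\delta/\sigma^2$. \qed

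\section{Discussion}
\label{SecDiscuss}

Under finite-variance noise, and up to logarithmic factors, the time
needed to cross the network and the time needed to average out the noise
can be made to add. The second of these is set by effective resistance.
After $n_0$ rounds, convex combinations come within a factor $O(\log^2m)$
of the best worst-case error of any power-limited protocol, both at the
worst node and on average over the nodes.

Several questions remain. We do not know how much of the factor $\log^2m$
is necessary for convex protocols. On graphs with $D$ much smaller than
$\lambda_2^{-1/2}$, we have not determined what general protocols can
achieve between these two times, since Theorem~\ref{ThmLower}(b) uses
convexity. Our messages have bounded second moment but unbounded range, so
the saturating quantizer of~\cite{RW} is not covered. Finally, the trees
are chosen with knowledge of the graph, and it is open whether the same
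bounds can be reached by nodes that know only their neighborhoods.

\appendix

\section{Proof of Lemma~\ref{LemShort}}
\label{AppShort}

The proof uses ball growing, in the manner of the diameter bound of Alon
and Milman~\cite{AM} and the short-path flows of Leighton and
Rao~\cite{LR}. Write $\operatorname{vol}(B)$ for the sum of the degrees in
a set $B$. If $f$ vanishes outside a set of volume at most
$\operatorname{vol}(V)/2$, then the variational formula for $\lambda_2$
and the Cauchy--Schwarz inequality give
\begin{equation}
\label{EqnPoincare}
\Dir(f)\ge\lambda_2\Big(\sum_z\deg(z)f(z)^2
-\frac{(\sum_z\deg(z)f(z))^2}{\operatorname{vol}(V)}\Big)
\ge\frac{\lambda_2}2\sum_z\deg(z)f(z)^2 .
\end{equation}

Fix $u\ne v$ and edge lengths $w$ with $\|w\|=1$. Put $\rho=8\sqrt{R(u,v)}$,
and let $d$ be the shortest-path metric for the lengths $w_e+\rho/h$. It
suffices to show that $d(u,v)\le\rho$, because a path of that length has
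at most $h$ edges and $w$-length at most $\rho$.

Suppose that $d(u,v)>\rho$. The closed balls of radius $\rho/2$ around $u$
and $v$ are disjoint, so we may assume that the one around $u$ has volume
at most $\operatorname{vol}(V)/2$. Set
\[
q=\lceil2\log_2m\rceil,\qquad\eta=\frac{\rho}{4q},\qquad
B_i=\{z:d(u,z)\le i\eta\}.
\]
All these balls have volume at least $1$ and less than $m^2\le2^q$. Hence
some $i\in\{q+1,\ldots,2q\}$ satisfies
$\operatorname{vol}(B_i)\le2\operatorname{vol}(B_{i-1})$.

Let $f(z)=\max\{0,i\eta-d(u,z)\}$. This function vanishes outside $B_i$
and is at least $\eta$ on $B_{i-1}$. By~\eqref{EqnPoincare},
\[
\Dir(f)\ge\frac{\lambda_2\eta^2}{4}\operatorname{vol}(B_i).
\]
On the other hand, $f$ changes by at most $w_e+\rho/h$ across an edge $e$,
and it changes only across edges that meet $B_i$. Therefore
\[
\Dir(f)\le2+\frac{2\rho^2}{h^2}\operatorname{vol}(B_i)
\le2+\frac{128q^2}{\lambda_2h^2}\,\Dir(f)\le2+\frac12\Dir(f),
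\]
where the last step uses $h\ge16q/\sqrt{\lambda_2}$. Thus $\Dir(f)\le4$.
But $f(u)-f(v)=i\eta>\rho/4$, so~\eqref{EqnDirichlet} gives
$R(u,v)>\rho^2/64=R(u,v)$, a contradiction. \qed

\end{document}
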